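\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newcommand{\bpara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\id}[1]{\mathbb{I}_{#1}}
\newcommand{\MO}[2]{\mathscr{M}_{#1}\!\left(#2\right)}
\newcommand{\SK}{\mathcal{S}_K}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wt}{\widetilde}
\renewcommand\geq\geqslant
\renewcommand\leq\leqslant

\begin{document}

\title{Sub-Nyquist USF Spectral Estimation with One Filter:\\
A Short Proof for $K$ Non-Colliding Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Guo, Zhu and Bhandari states that a real-valued sum of $K$
complex exponentials can be recovered from $6K+4$ modulo samples at any
sampling rate. It uses two folding thresholds with irrational ratio and a
delay no longer than the Nyquist interval. Its proof, which runs Prony's
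method, tacitly requires that no two frequencies collide, that is, coincide
after aliasing. Under the same assumptions, we prove the theorem by evaluating
one filter identity at two instants, with a pigeonhole argument in between.
The proof involves no matrix, rank condition, root finding or finite
difference, and it reads only $6K$ samples. The same filter justifies explicit
recovery formulas. It also shows that no valid case of the original statement
is lost: with or without collisions, these $6K$ samples determine all further
samples. If the sampling period exceeds four times the delay, a signal with a
collision is not determined by any number of samples.
\end{abstract}

\begin{IEEEkeywords}
Frequency collision, Lagrange interpolation, spectral estimation, sub-Nyquist
sampling, unlimited sampling.
\end{IEEEkeywords}

\tableofcontents

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{ub}-Nyquist sampling uses prior knowledge of a signal to make
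up for a slow sampling clock. The classical example of such knowledge is the
sinusoidal model
\begin{equation}
\label{eq:sos}
g(t)=\sum_{k=0}^{K-1}c_k e^{\jmath\omega_k t},
\end{equation}
with nonzero amplitudes $c_k$ and distinct real frequencies $\omega_k$. Samples
with period $T$ depend on $\omega_k$ only through its \emph{node}
$u_k=e^{\jmath\omega_kT}$. Prony's method \cite{Prony} finds $K$ distinct
nodes from $2K$ samples. Below the Nyquist rate, further data are needed to
pass from nodes to frequencies.

\bpara{The Unlimited Sensing Framework.}
The Unlimited Sensing Framework (USF) of Bhandari, Krahmer and Raskar
\cite{BKR} prevents saturation by reducing the signal modulo $2\lambda$ before
sampling it. A slow modulo sampler therefore folds both amplitudes and
frequencies. Guo, Zhu and Bhandari \cite{GZB} undo the two foldings with four
channels, which apply thresholds $\lambda_0,\lambda_1$ on the grids $T\Z$ and
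$T_d+T\Z$. Their main result \cite[Theorem~1]{GZB} asserts that a real-valued
$g$ is exactly recoverable from $6K+4$ samples if $\lambda_0/\lambda_1$ is
irrational and $T_d\leq\pi/\max_k|\omega_k|$. This paper gives a simpler
proof.

\bpara{Related Works.}
For unfolded samples, Fu, Huang, Zheng and Wang \cite{Fu} recover $K$
frequencies from $3K$ samples on two staggered grids. Cuyt and Lee
\cite[Section~3.2]{CL} likewise add $K$ shifted samples to $2K$ coarse ones.
Both works point out that two frequencies may share a node, and both treat this
case by changing the sampling scheme. For modulo samples, unfolding with
several thresholds is a form of the Chinese remainder theorem \cite{Gan}, and
an irrational ratio was used by Guo and Bhandari \cite{GB}. Pavl\'{\i}\v{c}ek,
Guo and Bhandari \cite{PGB} report a Prony-type method with $6K$ modulo
samples, so that count is not new here.\footnote{The descriptions of \cite{Fu}
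and \cite{PGB} follow their abstracts. The step-by-step comparison below is
with \cite{GZB} and \cite{CL}.}

Our tools are also classical. Subtracting two sparse candidates is the standard
uniqueness argument of compressed sensing \cite[Section~2.2]{FR}. Interpolating
polynomials are a known way to identify exponential sums; see, for example,
\cite[Section~3]{DKP}. What we add is the observation that, for this sampling
scheme, counting makes a single interpolation identity serve both grids.

\bpara{Technical Challenges and Motivation.}
Two features of the existing argument call for another look.
\begin{enumerate}[leftmargin=*,label=$\bullet$]
\item \emph{It has many stages.} The proof in \cite{GZB} differences the
samples, separates two trains of folding spikes, solves for an annihilating
filter, finds its roots, and compares the amplitudes on the two grids. Even
without folding, the compact version in \cite{CL} needs a nonsingular Hankel
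matrix, a generalized eigenvalue problem and two Vandermonde systems.
\item \emph{It needs an unstated hypothesis.} In \cite{GZB}, solvability is
inferred by counting equations and unknowns. The systems involved are singular
if two nodes coincide, which we call a \emph{collision}. Read literally, with
collisions allowed, the theorem is false; see \eqref{eq:example}. We therefore
state the hypothesis explicitly and examine separately what it excludes.
\end{enumerate}

\bpara{Contributions.}
All of the following concern noiseless real-valued signals, an irrational
threshold ratio, and frequencies with $|\omega_k|\leq\pi/T_d$.
\begin{enumerate}[leftmargin=30pt,label=$\mathrm{C}_{\arabic*}$,itemsep=2pt]
\item {\bf Proof.} A collision-free $K$-term signal is determined by $6K$
modulo samples, and hence by $6K+4$ (Theorem~\ref{thm:main}). One identity
replaces the stages listed above. The proof is complete in
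Section~\ref{sec:main} and uses nothing from the later sections.
\item {\bf Algorithm.} For such a signal, the same filter verifies explicit
recovery formulas (Theorem~\ref{thm:formulas}).
\item {\bf Scope.} Any signal determined by $6K+4$ samples, even one with a
collision, is determined by $6K$. When $T>4T_d$, the absence of collisions is
also necessary for recovery (Theorem~\ref{thm:collisions}).
\end{enumerate}

\bpara{Notation.}
We write $\id{N}=\{0,\dots,N-1\}$, $\overline z$ for the conjugate of $z$, and
$|U|$ for the size of a set $U$. For $\lambda>0$, the centered modulo map is
$\MO{\lambda}{x}=x-2\lambda\lfloor(x+\lambda)/(2\lambda)\rfloor$. Thus
$\MO{\lambda}{x}=\MO{\lambda}{x'}$ exactly when $x-x'\in2\lambda\Z$.
Exponential sums are always written with distinct frequencies and nonzero
amplitudes. This representation is unique, since exponentials are linearly
independent. In particular, the terms of a real-valued sum are permuted by
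conjugation, so $-\omega$ is one of its frequencies whenever $\omega$ is.

\section{Sub-Nyquist USF Spectral Estimation with One Filter}
\label{sec:main}

\noindent{\bf Problem Statement.}
Fix $T,T_d,\lambda_0,\lambda_1>0$ and put $\Omega=\pi/T_d$. Let $\SK$ be the
set of real-valued exponential sums with at most $K$ terms and all frequencies
in $[-\Omega,\Omega]$. Real values and this frequency bound are the assumptions
of \cite[Section~II]{GZB}. For $n\in\id{N_i}$, channel $i$ records $y_i[n]$,
where
\begin{equation}
\label{eq:channels}
\begin{aligned}
y_0[n]&=\MO{\lambda_0}{g(nT)}, &\qquad y_1[n]&=\MO{\lambda_1}{g(nT)},\\
y_2[n]&=\MO{\lambda_0}{g(T_d+nT)}, & y_3[n]&=\MO{\lambda_1}{g(T_d+nT)}.
\end{aligned}
\end{equation}
The signal $g$ is \emph{exactly recoverable} if no other member of $\SK$ gives
the same measurements.

\bpara{Illustration of a Collision.}
Take $K=2$, $T=4$ and $T_d=1$. The signals
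\begin{equation}
\label{eq:example}
\sin(\pi t/4)\qquad\text{and}\qquad\sin(3\pi t/4)
\end{equation}
both belong to $\mathcal S_2$. Both equal $0$ at $t=4n$ and $(-1)^n/\sqrt2$ at
$t=4n+1$, so no thresholds and no number of samples can separate them. In each
signal, the two nodes are equal to $-1$. Such coincidences are exceptional: a
given $g$ has a collision only for the discrete set of periods $T$ with
$(\omega_k-\omega_l)T\in2\pi\Z$ for some $k\neq l$.

\bpara{Overview of the Strategy.}
For a finite set $U\subset\mathbb C$ and $u\in U$, define filter taps $p_u[n]$
by expanding the Lagrange polynomial
\begin{equation}
\label{eq:filter}
\mathsf P_u(z)=\prod_{v\in U\setminus\{u\}}\frac{z-v}{u-v}
=\sum_{n\in\id{|U|}}p_u[n]\,z^n .
\end{equation}
The filter $f\mapsto\sum_np_u[n]f(\cdot+nT)$ multiplies $e^{\jmath\omega t}$ by
$\mathsf P_u(e^{\jmath\omega T})$. On a sum whose nodes lie in $U$, it therefore
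keeps the terms with node $u$ and deletes the rest. We apply it to the
difference of two candidates. At first we know only that it has at most $2K$
taps. The undelayed samples then show that it has just $K$, few enough to run
on the delayed samples.

The recovery theorem reads as follows.

\begin{theorem}
\label{thm:main}
Let $g$ in \eqref{eq:sos} be real-valued with $K$ distinct nodes. Suppose that
$\lambda_0/\lambda_1$ is irrational and $T_d\max_k|\omega_k|\leq\pi$. Then $g$
is exactly recoverable from \eqref{eq:channels} whenever $N_0,N_1\geq2K$ and
$N_2,N_3\geq K$.
\end{theorem}

\begin{proof}
Let $\wt g(t)=\sum_l\wt c_le^{\jmath\wt\omega_lt}$ be a member of $\SK$, with
nodes $\wt u_l$, that gives the same measurements. Put $d=g-\wt g$.

\bpara{i) Range Unfolding.}
At an instant sampled with both thresholds, the value of $d$ lies in
$2\lambda_0\Z\cap2\lambda_1\Z=\{0\}$. Hence
\begin{equation}
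\label{eq:zeros}
d(nT)=0\quad(n\in\id{2K}),\qquad d(T_d+nT)=0\quad(n\in\id{K}).
\end{equation}

\bpara{ii) Domain Unfolding.}
Let $U$ consist of the nodes of $g$ and of $\wt g$. For each $k\in\id K$, the
filter \eqref{eq:filter} gives
\begin{equation}
\label{eq:key}
\boxed{\ \sum_{n\in\id{|U|}}p_{u_k}[n]\,d(t+nT)
=c_ke^{\jmath\omega_kt}-\sum_{l:\ \wt u_l=u_k}\wt c_le^{\jmath\wt\omega_lt}.\ }
\end{equation}

\emph{Set $t=0$.} Since $|U|\leq2K$, the left side vanishes. As $c_k\neq0$, the
sum over $l$ is nonempty. These $K$ sums share no term and $\wt g$ has at most
$K$ terms, so each sum has exactly one term and none is left over. After
relabeling, $\wt u_k=u_k$ and $\wt c_k=c_k$ for all $k$, and $|U|=K$.

\emph{Set $t=T_d$.} Since $|U|=K$, the left side vanishes again, and so
$e^{\jmath\wt\omega_kT_d}=e^{\jmath\omega_kT_d}$. Both frequencies lie in
$[-\Omega,\Omega]$, so either $\wt\omega_k=\omega_k$ or
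$\wt\omega_k=-\omega_k=\pm\Omega$. In the second case, $-\omega_k$ would be
another frequency of the real signal $g$ with node $\wt u_k=u_k$, which is
excluded. Thus $\wt g=g$.
\end{proof}

\bpara{Remarks.}
\begin{enumerate}[leftmargin=*,label=\arabic*)]
\item The theorem allows equality in the delay bound, and the competitor
$\wt g$ may have collisions. It also allows the node $u_k=1$, such as a
constant offset. The differencing in \cite{GZB} multiplies $c_k$ by $u_k-1$ and
erases that term.
\item If $K$ is only an upper bound on the number of terms, the same samples
distinguish any two collision-free members of $\SK$. Apply the step $t=0$ in
both directions to see that they have the same nodes and amplitudes. Then
$|U|\leq K$, and the step $t=T_d$ is unchanged.
\end{enumerate}

\section{Sub-Nyquist USF Spectral Estimation by Explicit Formulas}
\label{sec:formulas}

By Theorem~\ref{thm:main}, any procedure that fits a member of $\SK$ to the
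data returns $g$. Since \cite{GZB} also supplies a procedure, we record one, in
exact arithmetic.

\bpara{Unfolding the Samples.}
Try $m=0,\pm1,\pm2,\dots$ until
$\MO{\lambda_1}{y_0[n]+2\lambda_0m}=y_1[n]$. The search stops, because the true
folding index passes this test. At that point $y_0[n]+2\lambda_0m=g(nT)$,
because the difference lies in $2\lambda_0\Z\cap2\lambda_1\Z$. Channels $2$ and
$3$ give $g(T_d+nT)$ in the same way.

\bpara{Finding the Parameters.}
For $\tau\in\{KT,T_d\}$, consider the following equations for the coefficients
of $\mathsf B_\tau(z)=\sum_{m\in\id K}b_\tau[m]z^m$:
\begin{equation}
\label{eq:predict}
\sum_{m\in\id K}b_\tau[m]\,g(mT+nT)=g(\tau+nT),\qquad n\in\id K .
\end{equation}
They involve only the $3K$ values just unfolded. The case $\tau=KT$ is Prony's
system \cite{Prony}, and $\tau=T_d$ changes only its right side.

\begin{theorem}
\label{thm:formulas}
Under the hypotheses of Theorem~\ref{thm:main}, \eqref{eq:predict} has exactly
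one solution for each $\tau$. The nodes are the roots of
$z^K-\mathsf B_{KT}(z)$. With $U=\{u_k\}_{k\in\id K}$ in \eqref{eq:filter},
\begin{equation}
\label{eq:formulas}
e^{\jmath\omega_kT_d}=\mathsf B_{T_d}(u_k),\qquad
c_k=\sum_{n\in\id K}p_{u_k}[n]\,g(nT).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:sos}, the $n$th equation is
$\sum_kc_k\bigl(\mathsf B_\tau(u_k)-e^{\jmath\omega_k\tau}\bigr)u_k^n=0$.
Summing over $n$ with weights $p_{u_k}[n]$ isolates the $k$th bracket. The
system is therefore equivalent to $\mathsf B_\tau(u_k)=e^{\jmath\omega_k\tau}$
for all $k$, and exactly one polynomial of degree less than $K$ satisfies this.
For $\tau=KT$ it says $\mathsf B_{KT}(u_k)=u_k^K$, which accounts for all $K$
roots. For $\tau=T_d$ it is the first formula in \eqref{eq:formulas}. The second
is the filter applied to $g$ at $t=0$.
\end{proof}

If $\mathsf B_{T_d}(u_k)\neq-1$, its principal argument is $\omega_kT_d$.
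Otherwise $\omega_k=\pm\Omega$. Both signs then occur in $g$ and have different
nodes, so the condition $e^{\jmath\omega_kT}=u_k$ selects the sign.

\section{Sub-Nyquist USF Spectral Estimation with Collisions}
\label{sec:collisions}

It remains to account for the signals that the wording of
\cite[Theorem~1]{GZB} admits and Theorem~\ref{thm:main} excludes. For an
exponential sum $f$, let $f_u$ be the sum of its terms with node $u$. Then
\begin{equation}
\label{eq:periodic}
f_u(t+nT)=u^nf_u(t),\qquad n\in\Z ,
\end{equation}
so the two values $f_u(0)$ and $f_u(T_d)$ determine $f_u$ on both grids.

\begin{theorem}
\label{thm:collisions}
Let $g\in\SK$ and let $\lambda_0/\lambda_1$ be irrational.
\begin{enumerate}[label=(\alph*)]
\item If $\wt g\in\SK$ gives the same measurements as $g$ for $N_0=N_1=2K$ and
$N_2=N_3=K$, then $\wt g=g$ on all of $T\Z\cup(T_d+T\Z)$.
\item If $T>4T_d$ and $g$ has a collision, then some $\wt g\in\SK$ other than
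$g$ agrees with $g$ on all of $T\Z\cup(T_d+T\Z)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The difference $d=g-\wt g$ has at most $2K$ terms and, as before, satisfies
\eqref{eq:zeros}. Let $U$ be the set of its nodes. For $u\in U$, the filter
gives
\[
d_u(t)=\sum_{n\in\id{|U|}}p_u[n]\,d(t+nT).
\]
Since $|U|\leq2K$, we get $d_u(0)=0$. A single exponential has no zeros, so each
$d_u$ has at least two terms. Hence $|U|\leq K$, and so $d_u(T_d)=0$ too. Now
apply \eqref{eq:periodic} and sum over $u$.

(b) Choose $u$ such that $g_u$ has at least two terms. The real numbers with
node $u$ are spaced $2\pi/T$ apart, and $2\Omega>8\pi/T$, so at least four of
them lie in $(-\Omega,\Omega)$. Select two disjoint pairs among these. For
$u=-1$ take $\{\pm\pi/T\}$ and $\{\pm3\pi/T\}$, and for $u=1$ take
$\{\pm2\pi/T\}$ and $\{\pm4\pi/T\}$.

Each pair $\{\alpha,\beta\}$ has
$e^{\jmath\alpha T_d}\neq e^{\jmath\beta T_d}$, so exactly one function
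$h(t)=ae^{\jmath\alpha t}+be^{\jmath\beta t}$ agrees with $g_u$ at $0$ and
$T_d$. The two resulting functions share no frequency, so they cannot both
equal the nonzero sum $g_u$. Fix one with $h\neq g_u$. By \eqref{eq:periodic},
it agrees with $g_u$ on both grids.

If $u=\pm1$, then $g_u$ is real and $\beta=-\alpha$, so $h=\overline h$ by
uniqueness. In this case, form $\wt g$ from $g$ by replacing $g_u$ with $h$. If
$u\neq\pm1$, replace $g_u$ with $h$ and also replace
$g_{\overline u}=\overline{g_u}$ with $\overline h$. Either way, $\wt g$ is
real, has no more terms than $g$, and agrees with $g$ on both grids. It differs
from $g$ because $\wt g_u=h\neq g_u$.
\end{proof}

By part (a), whenever $g$ is exactly recoverable from $6K+4$ samples, or from
any larger number, it is exactly recoverable from $6K$. This holds for every
$T$. By part (b), when $T>4T_d$ the recoverable $K$-term signals are precisely
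those of Theorem~\ref{thm:main}. This range contains every experimental setting
in \cite[Tables~I and~II]{GZB}, where $T_d/T<0.18$.

\section{Conclusion}

For collision-free signals, the recovery theorem of Guo, Zhu and Bhandari
follows from the identity \eqref{eq:key}. At $t=0$ it matches the nodes and
amplitudes of two candidates, and at $t=T_d$ it matches their frequencies. The
collision hypothesis cannot be dropped, and it is the exact condition for
recovery when $T>4T_d$. For $T\leq4T_d$ we have not classified the recoverable
signals with collisions, although $6K$ samples suffice for all of them. These
results concern exact data. Stability under noise is a separate question that
the argument does not address.

\end{document}
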